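# Sharper Approximations for the Generalizations of MAX 2SAT and MIN 2SAT

Claude

*Autonomous unpublished manuscript*

## Abstract

A *genclause* is a boolean function of two variables. Hochbaum and Pathria approximated the maximum weight of satisfied genclauses (*MAX GEN2SAT*) within 0.796, and within α ≈ 0.87856 when no genclause is a conjunction of two literals. The first factor has since been raised to 0.87414.

We give a randomized 0.8978-approximation for every instance built from the thirteen genclauses other than $a\oplus b$, $a\bar b$ and $\bar ab$. Assuming the Unique Games Conjecture (UGC), it is NP-hard to achieve 0.8990 on these instances, and NP-hard to beat α once any of the other three genclauses is allowed. Under the same assumption we locate the best factor for every set of genclauses to within 0.015.

For the minimization problem on $n$ variables, we lower the factor 2 of Hochbaum and Pathria to $2-\Omega(1/\sqrt{\log n})$ on all instances that their theorem covers. Assuming the UGC, we determine for which of those genclause sets a constant below 2 is possible.

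## 1 Introduction

An instance of *GEN2SAT* is a list of genclauses with non-negative weights, each applied to an ordered pair of variables, which may coincide. *MAX GEN2SAT* asks for a truth assignment satisfying the largest weight, and *MIN GEN2SAT* for one satisfying the smallest. Every genclause can be written on $\{0,1\}^2$ as
$$C(a,b)=c_0+c_1a+c_2b+J\,ab .$$
Table 1 lists $J$ and $K=C(0,0)+C(1,1)$. We call the three genclauses with $|J|>K$ the *cut genclauses*. An instance or a set of genclauses is *cut-free* if it contains none of them.

**Table 1.** The sixteen genclauses, with their types in [HP00].

| Genclauses | Type | $J$ | $K$ |
|---|---|---|---|
| true, false | 0 | 0 | 2, 0 |
| $a,\ b,\ \bar a,\ \bar b$ | 1 | 0 | 1 |
| $a\to b,\ a\leftarrow b$ | 1 | 1 | 2 |
| $a\vee b,\ a\mid b$ (nand) | 1 | −1 | 1 |
| $a\equiv b$ | 1 | 2 | 2 |
| $ab,\ a\downarrow b$ (nor) | 2 | 1 | 1 |
| $a\oplus b$ (cut) | 1 | −2 | 0 |
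| $a\bar b,\ \bar ab$ (cut) | 2 | −1 | 0 |

Building on [GW95], Hochbaum and Pathria [HP00, Theorem 2] obtained the factor $\alpha-\epsilon$ for genclauses of Type at most 1, and 0.79607 in general. The general factor was improved in [FG95] and [LLZ02]. It now stands at 0.87414 [BHPZ23], against an upper bound of 0.87435 under the UGC [Aus10]. Brakensiek, Huang and Zwick [BHZ24] found the optimal factors, under the UGC, for all sets of ordinary *2SAT* clauses. For the other NP-hard cut-free sets, the best published factors we know of are α, or 0.87414 when Type 2 occurs.

In Section 2 we improve the factor for every one of these sets, to between 0.8978 and 0.9461, and prove nearly matching hardness under the UGC (Table 2). We do not improve 0.87414 for unrestricted instances. The closest earlier work is the Horn algorithm of [BHZ24], which mixes the rounding of Raghavendra and Tan [RT12] with the all-true assignment. We borrow that idea. Their interval-arithmetic analysis amounts to our Lemma 5, for which we give a new proof that needs only a table of the normal distribution.

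In Section 3 we improve the factor 2 of [HP00, Theorem 5] to $2-\Omega(1/\sqrt{\log n})$. Karakostas [Kar09] proved this bound for the special case of vertex cover.

All our algorithms are randomized and run in polynomial time, and their guarantees hold in expectation. "UG-hard" means NP-hard assuming the UGC. A proof of the UGC has been announced [OAI26], but we keep it as an explicit hypothesis.

## 2 Approximation Algorithms for *MAX GEN2SAT*

We use the standard semidefinite relaxation. It has a unit vector $\mathbf v_0$ and vectors $\mathbf v_i$ with $p_i=\mathbf v_0\cdot\mathbf v_i=\mathbf v_i\cdot\mathbf v_i$. The products $z_{ij}=\mathbf v_i\cdot\mathbf v_j$ must satisfy
$$z_{ij}\ge0,\qquad p_i-z_{ij}\ge0,\qquad p_j-z_{ij}\ge0,\qquad 1-p_i-p_j+z_{ij}\ge0. \tag{1}$$
A genclause on $(x_i,x_j)$ has relaxed value $C[p_i,p_j,z_{ij}]$, where $C[p,q,z]=c_0+c_1p+c_2q+Jz$. Finite precision costs an arbitrarily small $\epsilon$ in the factor.

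Put $\sigma_p=\sqrt{p(1-p)}$ and write $\mathbf v_i=p_i\mathbf v_0+\sigma_{p_i}\mathbf u_i$, with $\mathbf u_i$ a unit vector orthogonal to $\mathbf v_0$. If $\sigma_{p_i}=0$, take $\mathbf u_i$ orthogonal to all other vectors. A pair of variables is then described by $(p,q,\rho)=(p_i,p_j,\mathbf u_i\cdot\mathbf u_j)$, and $z=pq+\rho\sigma_p\sigma_q$. A triple in $[0,1]^2\times[-1,1]$ is *feasible* if it satisfies (1).

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\Psi=2\Phi-1$. Let $X,Y$ be standard normal with correlation $\rho$ and joint density $\varphi_\rho$. For $p=\Phi(s)$ and $q=\Phi(t)$ set $G_\rho(p,q)=\Pr[X\le s,\ Y\le t]$. With $\kappa=\sqrt{1-\rho^2}$, we have the standard formulas
$$\frac{\partial G_\rho}{\partial p}=\Phi\Big(\frac{t-\rho s}{\kappa}\Big),\qquad \frac{\partial G_\rho}{\partial \rho}=\varphi_\rho(s,t)=\frac{\varphi(s)}{\kappa}\,\varphi\Big(\frac{t-\rho s}{\kappa}\Big). \tag{2}$$
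Define
$$k=\sqrt{\frac{1+\rho}{1-\rho}},\qquad W(c,t)=\frac2\pi\int_0^c\frac{e^{-t^2(1+r^2)/2}}{1+r^2}\,dr .$$
Integrating (2) over the correlation shows that exactly one of $X,Y$ is below $t$ with probability $W(1/k,t)$. At correlation $-\rho$ this probability is $W(k,t)$. Also $\partial W/\partial t=-2\varphi(t)\Psi(ct)$.

### 2.1 Earlier Results on Rounding and Hardness

*Rounding with marginals* $q_i$ draws a standard Gaussian vector $\mathbf g$ and sets $x_i=1$ when $\mathbf g\cdot\mathbf u_i\le\Phi^{-1}(q_i)$. It satisfies a genclause with probability $C[q_i,q_j,G_\rho(q_i,q_j)]$.

**Theorem 1** ([LLZ02], [BHZ24, Theorem 3.2]). *There is a constant $\gamma=0.940165\ldots$ such that rounding with marginals $\gamma p_i+(1-\gamma)/2$ satisfies each disjunction of two literals with probability at least $\gamma$ times its relaxed value.*

A *test system* consists of finitely many classes $i$, each with a number $p_i\in(0,1)$, and finitely many tests. A test has a weight $w>0$, a genclause $C$, a pair of classes $(i,j)$, and a correlation $\rho\in(-1,1)$. We require that $(p_i,p_j,\rho)$ be feasible and that $J\rho\ge0$. Summing over tests, put
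$$\mathrm{comp}=\sum w\,C[p_i,p_j,p_ip_j+\rho\sigma_{p_i}\sigma_{p_j}],\qquad \mathrm{snd}=\max_{0\le q_i\le 1}\sum w\,C[q_i,q_j,G_\rho(q_i,q_j)].$$

**Theorem 2** (Austrin [Aus10]; see [BHPZ23, Appendix A] and [BHZ24, Theorem 2.12]). *Fix a test system and $\epsilon>0$. For instances with its genclauses and total weight, it is UG-hard to distinguish maximum at least $\mathrm{comp}-\epsilon$ from maximum at most $\mathrm{snd}+\epsilon$.*

This result is often quoted only as a ratio, so we recall why the reduction gives both values. Each right vertex of a unique game with $R$ labels gets one table of variables, indexed by $\{0,1\}^R$, for each class. A test picks a left vertex and two independent neighbors. It reads their tables, with coordinates aligned, at strings $x,y$ whose coordinate pairs are independent with parameters $(p_i,p_j,\rho)$. A nearly perfect labeling gives value close to comp.

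Conversely, let $f_i$ be the average of the aligned class-$i$ tables around a left vertex. If all low-degree influences of these functions are small, then $\mathbb E f_i(x)f_j(y)$ lies between the values of $G_{-|\rho|}$ and $G_{|\rho|}$ at $(\mathbb Ef_i,\mathbb Ef_j)$, up to a small error [Mos10]. Since $J\rho\ge0$, that vertex contributes at most snd plus a small error. Influence decoding [KKMO07] shows that, in a game of small value, this applies to almost all left vertices.

### 2.2 The Error of Unbiased Rounding

Let $M(t)=\varphi(t)/\Phi(-t)$. It is classical that $M$ is convex, $M(t)>t$ and $0<M'<1$ [Sam53]. Also $M(0)=\sqrt{2/\pi}$ and $M'(0)=2/\pi$. Put
$$V(t)=\Phi(t)\Phi(-t),\qquad L(t)=\log\frac{\Phi(t)}{\Phi(-t)}.$$
Then $L'(t)=\varphi(t)/V(t)=M(t)+M(-t)$ is nondecreasing in $|t|$. We also use that
$$t\varphi(t)/\Psi(t)\ \text{ is decreasing for } t>0, \tag{3}$$
which holds because its reciprocal is $2\int_0^1e^{t^2(1-r^2)/2}\,dr$.

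**Lemma 3.** *For $t\ge0$, $-(\log V)'(t)\le4t/\pi$.*

PROOF. Since $V=(1-\Psi^2)/4$, the claim is that $g=(1-\Psi^2)/\pi-\varphi\Psi/t$ is non-negative. The function $g$ tends to 0 at both $0$ and $\infty$. Using $\Psi-2t\varphi=2\int_0^tr^2\varphi(r)\,dr$, we get
$$\frac{g'}{\varphi\Psi}=1-\frac4\pi+\frac{\Psi-2t\varphi}{t^2\Psi}=1-\frac4\pi+\frac{\int_0^1r^2e^{-t^2r^2/2}\,dr}{\int_0^1e^{-t^2r^2/2}\,dr}.$$
The last quotient decreases from $1/3$ to $0$, and $0<4/\pi-1<1/3$. So $g$ first rises and then falls. ∎

For $0<y<1$ let $\tau=\Psi^{-1}(y)$ and $\rho=(1-y)/(1+y)$. Define
$$\mu(y)=2\Pr[X\le-\tau,\ Y>\tau]=1-y-W(y^{-1/2},\tau),\qquad m=\sup_{0<y<1}\mu(y).$$

**Lemma 4.** $0.11380<m<0.11382$.

PROOF. Put $\zeta=\tau/\sqrt y$. By (2),
$$\mu'(y)=2\Phi(-\zeta)\,(\Lambda(y)-1),\qquad \Lambda(y)=\frac{\varphi(\tau)M(\zeta)}{\sqrt y\,(1+y)}=\frac{\tau\varphi(\tau)}{\Psi(\tau)}\cdot\frac{M(\zeta)}{\zeta}\cdot\frac1{1+y}.$$
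Both $\tau$ and $\zeta$ increase with $y$, so all three factors decrease.

At $y=0.148$ we have $\tau\approx0.186567$ and $\Lambda\approx1.0032$. At $y=0.15$ we have $\tau\approx0.189118$ and $\Lambda\approx0.9964$. Thus the maximizer lies between these points, and $|\mu'|<0.004$ between the maximizer and $0.15$. Hence $0\le m-\mu(0.15)<10^{-5}$. Bounding the exponential in $W$ by its Taylor polynomials of degrees 3 and 4 gives $0.113805<\mu(0.15)<0.113809$. ∎

**Lemma 5.** *Every feasible triple satisfies $|z-G_\rho(p,q)|\le m/2$.*

PROOF. Let $F=z-G_\rho(p,q)$. Replacing $(q,\rho)$ by $(1-q,-\rho)$ preserves feasibility and negates $F$, so it suffices to bound $F$ from above. The triples
$$\Big(\frac{1-y}2,\ \frac{1+y}2,\ \frac{1-y}{1+y}\Big) \tag{4}$$
are feasible, with $z=p$ and $F=\mu(y)/2$. Take a maximizer of $F$ on the compact feasible set. It has $F\ge m/2>0.056$, and we may assume $p\le q$. We show that it has the form (4).

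The maximal correlation of $X$ and $Y$ is $|\rho|$, so $|G_\rho-pq|\le|\rho|\sigma_p\sigma_q$. Therefore $F>0$ forces $\rho>0$ and $0<p\le q<1$. If $\rho=1$, feasibility forces $p=q$ and $F=0$. So $\rho<1$. Since $z>pq$, the only inequality of (1) that matters locally is $z\le\min(p,q)$.

*Case 1: $z<p$.* The maximizer is interior. Write $p=\Phi(s)$ and $q=\Phi(t)$. From $\partial F/\partial\rho=0$ we get $\varphi_\rho(s,t)=\sigma_p\sigma_q$. Hence
$$0\ge\frac{\partial^2F}{\partial p^2}=\frac{\rho\,\varphi_\rho(s,t)}{\varphi(s)^2}-\frac{\rho\,\sigma_q}{4\sigma_p^3}=\frac{\rho\,\sigma_p\sigma_q}{\varphi(s)^2}\Big(1-\frac{L'(s)^2}4\Big).$$
So $L'(s)\ge2$, and likewise $L'(t)\ge2$. As $L'(1.35)<1.99$, both $|s|$ and $|t|$ exceed $1.35$, and $\sigma_p\sigma_q\le V(1.35)<0.081$.

If $\rho\le2/3$, then $G_\rho\ge pq$ gives $F\le\rho\sigma_p\sigma_q<0.054$. If $\rho>2/3$, then
$$F\le\Pr[X\le s,\ Y>t]\le\tfrac12W(1/k,s)\le\frac{\arccos(2/3)}{2\pi}\,e^{-1.35^2/2}<0.054 .$$
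Both bounds contradict $F>0.056$.

*Case 2: $z=p$.* Now write $p=\Phi(s)$ and $1-q=\Phi(t)$. The equation $z=p$ becomes
$$L(s)+L(t)=2\log\rho, \tag{5}$$
and $F=G_{-\rho}(\Phi(s),\Phi(t))$. Both are symmetric in $s$ and $t$, and $s+t<0$. So we may write $s=-\nu+\delta$ and $t=-\nu-\delta$ with $\nu>0$ and $\delta\ge0$. If $\delta=0$, the triple has the form (4).

Suppose $\delta>0$. For fixed $\rho$, stationarity along the curve (5) gives
$$V(\nu-\delta)\,\Phi(-k\nu-\delta/k)=V(\nu+\delta)\,\Phi(-k\nu+\delta/k).$$
Take logarithms. Convexity of $M$ and Lemma 3 give
$$\frac{2\delta}kM(k\nu)\le\int_{k\nu-\delta/k}^{k\nu+\delta/k}M=\log\frac{V(|\nu-\delta|)}{V(\nu+\delta)}\le\frac8\pi\nu\delta .$$
Thus $M(k\nu)\le4k\nu/\pi$. The tangent bound $M(r)\ge\sqrt{2/\pi}+2r/\pi$ then yields $k\nu\ge\sqrt{\pi/2}$.

On the other hand, (5) and $L'\ge2\sqrt{2/\pi}$ give $\log(1/\rho)\ge2\nu\sqrt{2/\pi}$. Since $\coth r\le1+1/r$,
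$$k^2=\coth\big(\tfrac12\log(1/\rho)\big)\le1+\frac{\sqrt{\pi/2}}{\nu}.$$
Therefore $\nu^2+\nu\sqrt{\pi/2}\ge\pi/2$, so $\nu>0.77$. Negative correlation and the log-concavity of $\Phi$ now give
$$F\le\Phi(s)\Phi(t)\le\Phi(-0.77)^2<0.05,$$
a contradiction. ∎

### 2.3 Approximation Result for Cut-Free Instances

Let $\mathcal R$ denote rounding with marginals $p_i$. By Lemma 5, it satisfies a genclause of relaxed value $C^*$ with probability at least $C^*-m|J|/2$. A constant assignment can repay this loss.

**Theorem 6.** *For every $\epsilon>0$, cut-free instances of MAX GEN2SAT can be approximated within $r-\epsilon$, where:*

1. *$r=1/(1+m)>0.8978$ for all such instances;*
2. *$r=(1+m)/(1+2m)>0.9072$ if $a\mid b$ and $a\downarrow b$ are absent;*
3. *$r=2\gamma/(3-\gamma)>0.9128$ if $a\equiv b$ and at least one of $ab$, $a\downarrow b$ are absent;*
4. *$r=2/(2+m)>0.9461$ if $a\mid b$, $a\downarrow b$ and $a\equiv b$ are absent.*

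PROOF. In each case we satisfy every genclause with probability at least $rC^*$.

(1) Run $\mathcal R$ with probability $r$. Otherwise give all variables the same uniformly random value. Since $rm=1-r$ and $|J|\le K$, the probability is at least
$$r\Big(C^*-\frac{m|J|}2\Big)+(1-r)\frac K2=rC^*+(1-r)\frac{K-|J|}2\ge rC^*. \tag{6}$$

(2) Let $\mathcal L$ draw one uniform $U\in[0,1]$ and set $x_i=1$ when $U\le p_i$. It preserves marginals. By (1), it gives $\mathbb Ex_ix_j=\min(p_i,p_j)\in[z_{ij},z_{ij}+\frac12]$.

Put $\lambda=1/(1+2m)$. Use $\mathcal R$, $\mathcal L$ and the all-true assignment with probabilities $\lambda$, $\lambda m$ and $\lambda m$. The first two have total probability $r$, which settles genclauses with $J=0$. Every other allowed genclause is true at $(1,1)$ and gains $\lambda m$ from the third. If $J>0$, it loses at most $\lambda m$ through $\mathcal R$ and nothing through $\mathcal L$. The remaining genclause, $a\vee b$, loses at most $\lambda m/2$ through each.

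(3) By complementing all variables, assume that $a\downarrow b$ is absent. Use the rounding of Theorem 1 with probability $\lambda=2/(3-\gamma)$, and the all-true assignment otherwise. Constants, literals and disjunctions get the factor $\lambda\gamma=r$. Since $ab=(a\to b)-\bar a$, that rounding satisfies $ab$ with probability at least $\gamma C^*-(1-\gamma)/2$. The loss $\lambda(1-\gamma)/2$ equals the gain $1-\lambda$.

(4) Run $\mathcal R$ with probability $r$, and otherwise set all variables true. Each allowed genclause with $J\ne0$ has $|J|=1$ and is true at $(1,1)$. It loses at most $rm/2=1-r$ and gains $1-r$. ∎

Each cut genclause expresses *MAX CUT*, because $a\oplus b=a\bar b+\bar ab$. That problem is UG-hard to approximate within $\alpha+\epsilon$ [KKMO07, MOO10]. We obtain a dichotomy.

**Corollary 7.** *A cut-free set of genclauses admits a constant factor larger than α. For every other set, achieving such a factor is UG-hard.*

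### 2.4 Limits on the Approximation Factor

The factor in Theorem 6(1) is within 0.0012 of the best possible. Our test system is modelled on the two-bias systems of [Aus10, BHPZ23, BHZ24].

**Theorem 8.** *It is UG-hard to approximate MAX GEN2SAT with genclauses $ab$, $a\downarrow b$, $a\vee b$, $a\mid b$ within $0.8990$.*

PROOF. We may use $a\equiv b$, which is the sum of $ab$ and $a\downarrow b$. Take two classes with $p_+=4/7$ and $p_-=3/7$, and five tests:

| Genclause and classes | Correlation | Weight of each | Relaxed value |
|---|---|---|---|
| $a\equiv b$ on $(+,-)$ | $3/4$ | $w_1=0.6909$ | $6/7$ |
| $a\vee b$ on $(+,+)$; $a\mid b$ on $(-,-)$ | $-3/4$ | $w_2=0.2091$ | $1$ |
| $ab$ on $(+,+)$; $a\downarrow b$ on $(-,-)$ | $3/4$ | $w_3=0.1$ | $25/49$ |

All are feasible and have $J\rho>0$. We have $\mathrm{comp}>1.1124>1/0.899$, so it suffices to prove $\mathrm{snd}\le1$.

Write $q_+=\Phi(s)$, $q_-=\Phi(-t)$, $x=\Psi(s)$ and $y=\Psi(t)$. Let $U(x,y)$ be the probability, at correlation $3/4$, that exactly one of $X\le s$ and $Y\le-t$ holds. Put
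$$u(x)=U(x,x)=1-W(\sqrt7,s),\qquad v(x)=W(1/\sqrt7,s),\qquad \eta=w_2+w_3.$$
The identities $2(a\vee b)=a+b+(a\oplus b)$ and $2ab=a+b-(a\oplus b)$ show that the sum defining snd equals $1+w_2-H(x,y)$, where
$$H=w_1U(x,y)+\frac{w_2}2\big(u(x)+u(y)\big)+\frac{w_3}2\big(v(x)+v(y)\big)-\frac\eta2(x+y).$$
The function $H$ is continuous and symmetric on $[-1,1]^2$. We show that its minimum is at least $w_2$.

*The boundary.* We have $U(\pm1,y)=(1\pm y)/2$, $u(\pm1)=1$, $u(y)\ge|y|$ and $v\ge0$. Hence
$$H(\pm1,y)-w_2\ge(w_1-w_2\mp\eta)\frac{1\pm y}2\ge0 .$$

*The diagonal.* Here $H=0.9u+0.1v-\eta x$. Its derivative in $x$ is
$$g(s)=0.9\,\Psi(\sqrt7s)-0.1\,\Psi(s/\sqrt7)-\eta .$$
This is negative for $s\le0$, increasing on $[0,1]$, and positive for $s\ge1$. Moreover $-0.002<g(0.17)<0<g(0.18)$. So the minimum is within $0.00002$ of the value at $s=0.17$.

At that point $x<0.1350$. The bounds $1-r\le e^{-r}\le1-r+r^2/2$ inside $W$ give $u>0.2538$ and $v>0.2265$. Thus $H>0.2093$ there, and $H>w_2$ on the whole diagonal.

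*The rest of the interior.* We show that no critical point with $s>t$ is a local minimum. Put
$$\xi=\frac{\sqrt7(s+t)}2,\qquad d=\frac{s-t}{2\sqrt7}>0,\qquad h(r)=w_2\Psi(r)-w_3\Psi(r/7).$$
By (2), a critical point satisfies
$$2H_x=w_1\Psi(\xi-d)+h(\xi+7d)-\eta=0,\qquad 2H_y=w_1\Psi(\xi+d)+h(\xi-7d)-\eta=0. \tag{7}$$
Since $|h|\le w_2$, the first equation gives $\xi>d$. The second gives $\Psi(\xi+d)<0.751$, so $\xi<1.16$.

Define
$$I(\xi,d)=\Psi(\xi+d)-\Psi(\xi-d)=4\varphi(\xi)\int_0^de^{-r^2/2}\cosh(\xi r)\,dr.$$
Subtracting the equations (7) gives $w_2I(\xi,7d)=w_1I(\xi,d)+w_3I(\xi/7,d)$. Also $I(\xi/7,d)\le e^{\xi^2/2}I(\xi,d)\le1.96\,I(\xi,d)$. Since $\cosh(\xi r)$ increases in $r$,
$$\frac{\Psi(7d)}{\Psi(d)}\le\frac{I(\xi,7d)}{I(\xi,d)}\le\frac{w_1+1.96w_3}{w_2}<4.25 .$$
The left side decreases in $d$ by (3), and exceeds $4.3$ at $d=0.28$. So $d>0.28$. Then $h(\xi+7d)\ge w_2\Psi(2.24)-w_3>0.103$. Now (7) gives $\Psi(\xi-d)<0.3$, so $\xi<d+0.39$.

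Vary $d$ with $\xi$ fixed. The first derivative of $H$ is $2\sqrt7\,(\varphi(s)H_x-\varphi(t)H_y)$. Differentiate again, using (7), the bound $h'\le2w_2\varphi$, and the identity $\varphi(s)\varphi(\xi-d)=\varphi(t)\varphi(\xi+d)$. At the critical point, the second derivative is at most
$$4\sqrt7\,\varphi(s)\varphi(\xi-d)\,\Big(7w_2\,e^{-24d^2}\cosh(8\xi d)-w_1\Big).$$
This is negative, because for $d>0.28$,
$$e^{-24d^2}\cosh(8\xi d)\le\tfrac12\big(e^{3.12d-16d^2}+e^{-24d^2}\big)<0.42<\frac{w_1}{7w_2}.$$
So the minimum of $H$ lies on the boundary or the diagonal. ∎

We now consider an arbitrary set Γ of genclauses. We ignore constants and identify genclauses that differ only in the order of their arguments. Three cases are known:

- If Γ has a cut genclause, its best factor lies between 0.87414 and α, under the UGC.
- If all its genclauses have $J\ge0$, the problem reduces to minimum cut [KSTW01]. If one constant assignment satisfies them all, it is trivial.
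- If Γ consists of *2SAT* clauses, its best factor under the UGC is given in [BHZ24].

In every other case Γ contains one of $ab$, $a\downarrow b$, $a\equiv b$. After complementing all variables if necessary, it also contains $a\vee b$ and one of $\bar a$, $a\mid b$, $a\downarrow b$. Rows A to D of Table 2 cover all such sets.

**Table 2.** The remaining cut-free sets, normalized as above.

| Row | Condition on Γ | Achieved | UG-hard |
|---|---|---|---|
| A | none of $a\mid b$, $a\downarrow b$, $a\equiv b$ | 0.9461 | 0.9462 |
| B | $a\equiv b$, but neither $a\mid b$ nor $a\downarrow b$ | 0.9072 | 0.9214 |
| C | $a\mid b$ or $a\downarrow b$; no $a\equiv b$; exactly one of $ab$, $a\downarrow b$ | 0.9128 | 0.9236 |
| D | $a\mid b$ or $a\downarrow b$; $a\equiv b$ or both of $ab$, $a\downarrow b$ | 0.8978 | 0.9050 |
| D′ | all of $a\mid b$, $ab$, $a\downarrow b$ | 0.8978 | 0.8990 |

**Theorem 9.** *The bounds in Table 2 hold.*

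PROOF. The algorithms are those of Theorem 6, and the hardness in row D′ is Theorem 8. In row A, Γ expresses $a\vee b$, $a$, $\bar a$ and $a\to b=ab+\bar a$. For these clauses any factor above $0.946159\ldots$ is UG-hard [BHZ24].

For the other rows use one class, with $p=1/2$. Let $\rho=\cos\theta$ with $0<\theta<\pi/2$, and put $\ell=(\pi-\theta)/\theta>1$. Give correlation $-\rho$ to tests with $J<0$, and $\rho$ to the rest. For $q=\Phi(t)$ put $x=\Psi(t)$, $D=W(k,t)$ and $v=W(1/k,t)$.

The quotient $W(c,t)/\arctan c$ is nonincreasing in $c$, being a weighted average of a nonincreasing function over $[0,c]$. Also $D-v$ is largest at $t=0$. Therefore
$$D\le\ell v,\qquad D-v\le1-2\theta/\pi. \tag{8}$$
The contributions of $a\vee b$, $a\mid b$, $a\downarrow b$, $a\equiv b$ and $\bar a$ to snd are respectively
$$\frac{1+x+D}2,\quad\frac{1-x+D}2,\quad\frac{1-x-v}2,\quad1-v,\quad\frac{1-x}2 .$$
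Take $\rho=3/4$, so that $\theta/\pi=0.230053\ldots$. The relaxed values are then $\frac{15}{16},\frac{15}{16},\frac7{16},\frac78,\frac12$. In each system below $x$ cancels, and (8) bounds snd.

| Row | Weighted tests | comp | snd at most |
|---|---|---|---|
| B | $2(a\vee b)+2\bar a+\ell(a\equiv b)$ | $2+\frac78(1+\ell)$ | $2+\ell$ |
| C | $2(a\vee b)+2(a\downarrow b)$ | $\frac{11}4$ | $3-2\theta/\pi$ |
| D | $(a\vee b)+(a\mid b)+\ell(a\equiv b)$ | $1+\frac78(1+\ell)$ | $1+\ell$ |
| D | $2(a\vee b)+2(a\downarrow b)+(\ell-1)(a\equiv b)$ | $1+\frac78(1+\ell)$ | $1+\ell$ |

The quotients snd/comp are below the entries of Table 2. A set in row C without $a\downarrow b$ contains $a\mid b$ and $ab$, so the complemented system applies. A set in row D expresses $a\equiv b$, so one of the last two systems applies. ∎

### 2.5 Application to Forest Harvesting

In the harvesting problems of [HP00], a pair of adjacent cells earns a benefit only if exactly one of them is cut. More generally, let each pair have non-negative benefits $B_{00},B_{01},B_{10},B_{11}$ for its four states, in addition to the non-negative benefits of single cells. The guarantee improves when mixed states are worth at most twice as much as uniform ones.

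**Theorem 10.** *If $B_{01}+B_{10}\le2(B_{00}+B_{11})$ for every adjacent pair, the maximum total benefit can be approximated within $0.8978$.*

PROOF. A benefit table has $K=B_{00}+B_{11}$ and $J=K-B_{01}-B_{10}$. Hence $|J|\le K$, which is all that (6) needs. ∎

## 3 Approximability of *MIN GEN2SAT*

Call an instance or a set of genclauses *admissible* if it omits $a\equiv b$ and at least one of $ab$, $a\downarrow b$. These are the instances that [HP00, Theorem 5] approximates within 2.

### 3.1 A Factor Below 2

In *MIN 2CNF DELETION* one minimizes the weight of violated clauses of a 2CNF formula. On $n$ variables it can be approximated within a factor $A=O(\sqrt{\log n})$ [ACMM05]. We apply that algorithm to the excess of the objective over its linear programming bound. The decomposition we use is the roof duality of [HHS84]. The link between this excess and clause deletion is familiar from parameterized algorithms; see [IWY16].

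**Theorem 11.** *Admissible instances of MIN GEN2SAT on $n$ variables can be approximated within $2-2/(A+1)=2-\Omega(1/\sqrt{\log n})$.*

PROOF. By complementing all variables, assume that $a\downarrow b$ is absent. Minimize the weighted sum of the values $C[p_i,p_j,z_{ij}]$ subject only to (1) and $0\le p_i\le1$. Let $Z$ be the optimum of this linear program. An optimal solution with all $p_i\in\{0,\frac12,1\}$ can be found in polynomial time [HHS84].

*First assignment.* Round every $p_i$ down, as in [HP00]. We claim that a genclause true at the rounded point has relaxed value at least $1/2$. The four numbers in (1) form a distribution on $\{0,1\}^2$, and the relaxed value is the mean of $C$ under it.

If at most one marginal is $1/2$, the rounded point has mass at least $1/2$. If both are $1/2$, the rounded point is $(0,0)$. As $C$ is neither $a\downarrow b$ nor $a\equiv b$, it is also true at $(0,1)$ or $(1,0)$. Either of these, together with $(0,0)$, has mass $1/2$. This proves the claim, so the assignment costs at most $2Z$.

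*Second assignment.* By linear programming duality, the objective minus $Z$ is identically a non-negative combination of the forms $p_i$, $1-p_i$ and the left sides of (1). Substituting $p_i=x_i$ and $z_{ij}=x_ix_j$ turns each form into a product of at most two literals. So the cost of any assignment is $Z$ plus the weight that it violates in an explicit 2CNF formula on the same $n$ variables. The algorithm of [ACMM05] therefore finds cost at most $Z+A(\mathrm{OPT}-Z)$.

The better of the two assignments costs at most
$$\frac{A-1}{A+1}\cdot2Z+\frac2{A+1}\big(Z+A(\mathrm{OPT}-Z)\big)=\frac{2A}{A+1}\,\mathrm{OPT}.\qquad∎$$

### 3.2 Characterizing When the Constant 2 Is Optimal

Two kinds of admissible sets allow a smaller constant. As before, we ignore constant genclauses.

- (a) All genclauses have $J\le0$, or one constant assignment falsifies them all. The problem is then polynomial [KSTW01].
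- (b) All genclauses are *2SAT* clauses. Avidor and Zwick [AZ05] then give the factor 1.1037.

**Theorem 12.** *For every admissible set Γ outside (a) and (b), and every $\epsilon>0$, it is UG-hard to approximate MIN GEN2SAT within $2-\epsilon$.*

PROOF. Suppose first that $ab\in\Gamma$. Some genclause in Γ is true at $(0,0)$, and it must be $\bar a$, $a\mid b$ or $a\to b$. Each of these expresses $\bar a$. For the last, force $b$ to be false by a heavy genclause $bb$.

Given a graph, put $\bar x_i$ on each vertex and a heavy $x_ix_j$ on each edge. This is vertex cover, with the false variables forming the cover, and [KR08] applies. The case $a\downarrow b\in\Gamma$ is symmetric.

Otherwise Γ contains $a\to b$, since some genclause has $J>0$. It also contains a cut genclause, since (b) fails, and so it expresses $a\oplus b$. Minimizing over these two genclauses is the same as maximizing over their complements $a\bar b$ and $a\equiv b$.

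Use the one-class system from the proof of Theorem 9, now with arbitrary $\theta$ and tests $2a\bar b+\ell(a\equiv b)$. Its total weight is $2+\ell$. By (8),
$$\mathrm{comp}=\tfrac12(1+\ell)(1+\cos\theta),\qquad \mathrm{snd}=\max_t\big(D+\ell(1-v)\big)\le\ell .$$
By Theorem 2, up to an arbitrarily small error, it is UG-hard to distinguish minimum cost at least 2 from minimum cost at most
$$2+\ell-\mathrm{comp}=1+\frac{\pi(1-\cos\theta)}{2\theta}.$$
This tends to 1 as $\theta\to0$. ∎

## 4 Additional Remarks

Three questions remain open.

(1) Under the UGC, the best factor for the thirteen cut-free genclauses lies between 0.8978 and 0.8990. We do not know its exact value.

(2) The gaps in rows B and C of Table 2 are about 0.014 and 0.011. Our hardness proofs there use only $p=1/2$, and test systems with several classes may narrow them.

(3) For unrestricted *MAX GEN2SAT* the repayment in (6) is unavailable, because cut genclauses have $K=0$. Closing the gap between 0.87414 and 0.87435 will need a different idea.
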